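# The Limit of Acceleration for Personalized PCA with Aggregated Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ozkara, Huang and Diggavi introduced a hierarchical Bayes objective for personalized PCA and proved an $O(1/T)$ stationarity rate for a method whose server only averages client messages. We determine the best exponent that such communication allows across all fixed dimensions, on worst-case bounded data. Our error is the squared global gradient plus the clients' local optimality gap. For every fixed dimension and rank, $B$ aggregated bits give error $B^{-5/3}$, up to factors logarithmic in $B$ and in the number of clients. Conversely, for rank one, large fixed dimension $d$, polynomially many clients and heterogeneity at least an explicit threshold, every randomized protocol has error at least $B^{-5/3-O(1/\sqrt d)}$ with constant probability. This holds even with unlimited local computation. The threshold is sharp: below it, polylogarithmically many bits suffice.**

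## I. Introduction

In the personalized PCA formulation of [1], each client learns its own principal components (PCs), and a regularizer ties them to global PCs. Alternating Stiefel gradient descent reaches squared gradient norm $O(1/T)$ in $T$ rounds [1], as does its adaptive successor [2]. Both methods use only the average of the client messages, so they suit secure aggregation [3]. We ask how much faster any method with this communication pattern can be, including methods that use the multiple local iterations proposed in [1].

Existing lower bounds do not answer this question. Oracle bounds for stationary points [4]–[6] concern general smooth functions and restrict what a client may compute. The closest bounds for arbitrary protocols, for local search [7] and potential games [8], let the parties hold general functions. Here each client holds one covariance matrix. Li, Lin and Woodruff [9] found the optimal sketch size for sums of absolute projections, which are the objectives in our hard instances. A sketch must represent the whole function, whereas we need only one stationary point. Our contributions are as follows:

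- **Lower bound:** At or above an explicit heterogeneity threshold, no convergence exponent larger than $5/3$ holds in all fixed dimensions, already for rank one.
- **Protocol:** The exponent $5/3$ is attained, up to logarithms, in every fixed dimension and rank.
- **Threshold:** Below the threshold, even global optimization needs only polylogarithmic communication.

The results concern worst-case data and count only communication. Constants depend on the dimension. Our error measure strengthens that of [1] by asking for nearly optimal local PCs; Remark 1 shows why some strengthening is necessary.

The lower bound uses critical block sensitivity [10], [11], with a counting argument in the style of [12]. Hidden ridges go back to [4], separate hard regions for maxima and minima appear in [6], and coordinates that report a player's local data appear in [7], [8]. The Fourier and Radon norms come from [13], [14]. Our protocol uses the gradient correction of [15]. The main new ingredient is a multiscale hard instance that averages of eigenvalue functions can represent with almost no loss in the exponent.

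**Outline.** Section II gives the tools and the model, and Section III states the results. Section IV proves the lower bound, and Section V proves the upper bounds.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $St(d,r)=\{V\in\mathbb R^{d\times r}:V^\top V=I\}$ and $\operatorname{sym}M=(M+M^\top)/2$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\operatorname{grad}$ for the Stiefel gradient. We use four known facts.

An input of a search problem on bit strings is *critical* if it has exactly one feasible answer. The *critical block sensitivity* is at least $s$ if, for every function $f$ selecting feasible answers, some critical input has $s$ disjoint blocks of bits such that flipping any one block changes $f$.

**Fact 1** ([11, Theorem 1 and Section 2]). *Encode each input bit by shares $\alpha,\alpha'\in\mathbb Z_4$, held by Alice and Bob, the bit being $1$ exactly when $\alpha+\alpha'\in\{2,3\}$. If the critical block sensitivity is at least $s$, every randomized protocol with error at most $1/4$ communicates $\Omega(s)$ bits.*

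**Fact 2** ([16], [17]). *Fix a semialgebraic family of $[0,1]$-valued functions and let $0<\alpha,\nu\le1/2$. With probability $0.99$, the empirical mean of $O(\alpha^{-2}\nu^{-1}\log(1/\nu))$ independent samples satisfies $|\hat{\mathbb E}\phi-\mathbb E\phi|\le\alpha(\mathbb E\phi+\nu)$ for all $\phi$ in the family.*

**Fact 3** ([18, Section 3.5]). *Every smooth even function on the sphere equals $\int|a\cdot v|\,p(a)\,da$ for a continuous function $p$.*

**Fact 4** ([19, Chapter I]). *For odd $D$ and $\phi\in C_c^\infty(\mathbb R^D)$, we have $\phi(z)=c_D\int_{|\xi|=1}(\partial_s^{D-1}\mathcal R\phi)(\xi,\xi\cdot z)\,d\xi$, where $\mathcal R\phi(\xi,s)$ is the integral of $\phi$ over $\{\xi\cdot z=s\}$.*

### B. Problem Formulation and the Communication Model

Client $i\in[m]$ has $n$ samples with covariance $S_i$, where $\|S_i\|_{op}\le G$ as in Assumption 1 of [1]. With noise variance $\sigma_\epsilon^2$ and heterogeneity $\sigma_U^2$, put

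$$A_i=\frac{n\sigma_U^2}{\sigma_\epsilon^2(1+\sigma_\epsilon^2)}S_i,\qquad \rho=\frac{n\sigma_U^2G}{\sigma_\epsilon^2(1+\sigma_\epsilon^2)},$$

so that $0\preceq A_i\preceq\rho I$. On the manifold, $(UU^\top+\sigma_\epsilon^2I)^{-1}=\sigma_\epsilon^{-2}(I-UU^\top/(1+\sigma_\epsilon^2))$, and the squared distance of [1] is $r-|\operatorname{sym}(V^\top U)|^2$. Hence objective (4) of [1] is a constant minus $J/(2\sigma_U^2)$, where

$$J=\frac1m\sum_iJ_i(V,U_i),\qquad J_i(V,U)=\operatorname{tr}(U^\top A_iU)+|\operatorname{sym}(V^\top U)|^2 .$$

We maximize $J$. Let $F_i(V)=\max_UJ_i(V,U)$ and $F=\frac1m\sum_iF_i$.

**Lemma 1.** *$F_i(V)$ is the sum of the $r$ largest eigenvalues of $A_i+VV^\top$. If $r=1$ and $A_i=aa^\top$ with $|a|\in\{0,1\}$, then $F_i(v)=1+|a\cdot v|$.*

*Proof.* We have $J_i=\operatorname{tr}U^\top(A_i+VV^\top)U-|\operatorname{skew}(V^\top U)|^2$. By polar decomposition, an orthogonal change of the columns of $U$ removes the last term. The second claim is a $2\times2$ computation. □

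The error of an output $(V,\{U_i\})$ is

$$\Gamma=|\operatorname{grad}_VJ|^2+F(V)-J(V,\{U_i\}).$$

Smoothness gives $|\operatorname{grad}_{U_i}J_i|^2=O(F_i-J_i)$, so $\Gamma$ controls the stationarity measure of [1]. When the local problems are solved exactly, the sufficient decrease inequality (7) of [1] gives $\min_{t\le T}\Gamma=O(1/T)$.

**Remark 1.** *Small gradients alone can be had without learning anything. Fix $V$. Let each client independently choose $r$ members of an eigenbasis of $A_i+VV^\top$ uniformly at random, rotated so that $V^\top U_i$ is symmetric. All client gradients vanish. The global gradient averages the independent, centered matrices $2(I-VV^\top)U_iU_i^\top V$, so its expected squared norm is $O(1/m)$.*

In each round of an *aggregation protocol*, the server broadcasts an arbitrary message. Each client returns a vector in $\mathbb Z_{2^p}^N$, with $p,N$ chosen by the server. The server sees only the sum, at a cost of $pN$ bits. All parties have identities, memory, shared randomness and unlimited computation. At the end, the server announces $V$ and client $i$ outputs $U_i$.

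Let $B$ bound the total cost. Then $T$ rounds with $d\times r$ messages of $p$-bit numbers cost $B=drpT$. The server may also read a single client, by having the others send zero.

## III. Main Results

> **Protocol 1.** Put $\delta=\varepsilon^{4/5}$ and $R=2\sqrt{dr}\,\delta$. Let $E_j$ be the standard basis of $\mathbb R^{d\times r}$.
>
> 1. Read $A_i$ from $K=\Theta(\varepsilon^{-6/5}\log(1/\varepsilon))$ independently sampled clients. Let $\hat F$ be the average of their $F_i$, and let $V$ maximize $\hat F$.
> 2. Aggregate $g(V)$, $F(V)$ and all $F(V\pm RE_j)$. If $|g(V)|\le\varepsilon$, output $V$ with optimal local PCs.
> 3. If some $F(V\pm RE_j)\ge F(V)+\delta^2$, replace $V$ by the polar factor of that point and go to step 2.
> 4. Otherwise replace $V$ by a maximizer of
> $$\hat F(V')+\langle g(V)-\hat g(V),V'-V\rangle-\tfrac\varepsilon2|V'-V|$$
> over $V'\in St(d,r)$ with $|V'-V|\le\delta$, and go to step 2.

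**Protocol.** Here $F_i$ is extended off the manifold through the polar factor, and $g,\hat g$ are subgradients of $F,\hat F$, defined in Section V. Step 3 makes progress when many clients change their PCs abruptly near $V$. Otherwise, the sampled clients predict the gradient accurately enough for the long move in step 4.

### A. Convergence Results

**Theorem 1.** *There are absolute constants $C,d_0$ with the following property. Let $r=1$, $n\ge1$, $\rho\ge1$, $d\ge d_0$ and $B\ge B_0(d)$, and let $m\ge B^4$ be even. Every aggregation protocol of cost $B$ has an input on which, with probability at least $1/5$,*

$$\Gamma\ge B^{-5/3-C/\sqrt d}.$$

**Theorem 2.** *Fix $d,r,\rho$. For every $m$ and all small $\varepsilon$, Protocol 1 attains $\Gamma=O(\varepsilon^2)$ with probability at least $0.9$, at cost $O(\varepsilon^{-6/5}\log^2(m/\varepsilon))$.*

**Theorem 3.** *Fix $d,r$ and $\rho<1$. A deterministic one-round protocol of cost $\operatorname{polylog}(m/\varepsilon)$ attains both $\Gamma=O(\varepsilon^2)$ and $\max F-J=O(\varepsilon^2)$.*

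**Remark 2.** *Take $\rho\ge1$, messages of the shape used in [1], logarithmic precision and polynomially many clients. The rate $T^{-1}$ then improves to $\tilde O(T^{-5/3})$, and no larger exponent holds in all fixed dimensions. Remark 1 of [1] observes that heterogeneity improves the constants of its algorithm. The optimal worst-case rate moves in the opposite direction: it drops from superpolynomial to polynomial at $\sigma_U^2=\sigma_\epsilon^2(1+\sigma_\epsilon^2)/(nG)$.*

## IV. Proof of Theorem 1

We construct a two-party problem that needs $\Omega(k)$ bits, and a PCA instance in which every point with gradient below roughly $k^{-5/6}$ reveals the answer.

Let $w=3q$ be the largest multiple of $3$ with $12(w+1)^2\le d-1$. Let $b\to\infty$ through powers of two, and put

$$k=b^w,\qquad \eta=\frac1{b\log b}.$$

Implied constants may depend on $d$, **except that the exponent in $b^{O(1)}$ is absolute**. We choose large absolute constants $c_1,c_2,c_3$ in that order. The $O(1)$ exponents never depend on $c_2$ or $c_3$.

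### A. A Hard Table of Partial Sums

Consider the $b$-ary tree of depth $w$. Its nodes at level $\ell$ are strings $u=(u_0,\dots,u_{\ell-1})$ over $\{0,\dots,b-1\}$. Label its $k$ leaves by elements of $\mathbb Z_b^w$, identified with $\{0,\dots,b-1\}^w$. Let $s_u$ be the sum of the labels below $u$.

For an internal node $u$ at level $\ell$ and $0\le j\le b$, put

$$s_{u,j}=\sum_{i<j}s_{ui},\qquad p_{u,j}=\pi_\ell s_{u,j},$$

where $\pi_\ell$ keeps the first $w-\ell$ coordinates.

The *table* has a cell $(u,j,p)$ for each such $u,j$ and each $p\in\mathbb Z_b^{w-\ell}$. The cell contains $s_{u,j}$ if $p=p_{u,j}$ and is blank otherwise. Each leaf also has one cell, containing its label. Thus every level has at most $(b+1)k$ cells.

A cell is written as $w+1$ base-$b$ digits: a flag $1$ followed by its content, or all zeros if blank. Each bit is shared as in Fact 1. A player's share of a digit is therefore an integer in $\{0,\dots,b^2-1\}$.

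**Lemma 2.** *Computing the root sum $s_\emptyset$ from the shares of a valid table, with error at most $1/4$, requires at least $c_0k$ bits, where $c_0=c_0(d)>0$.*

*Proof.* Declare all answers feasible on invalid tables, and let $f$ select feasible answers. A *move* $(\lambda,\Delta)$ adds $\Delta\ne0$ to the label of leaf $\lambda$. For each unordered pair of labelings related by a move, fix a hybrid table: in every cell, take a nonblank content from one of the two tables whenever there is one.

The two root sums differ, so the value of $f$ on the hybrid differs from at least one of them. By averaging, some labeling has at least $k(k-1)/2$ moves whose hybrids change $f$.

The hybrid for $(\lambda,\Delta)$ alters that labeling's table only in the cell of $\lambda$ and in cells $(u,j,p_{u,j}+\pi_\ell\Delta)$ with $u$ above $\lambda$. Suppose $(\lambda',\Delta')$ alters one of the same cells at level $\ell$. Then there are at most $b^{w-\ell}$ choices of $\lambda'$ and $b^\ell$ choices of $\Delta'$. So each move overlaps at most $(w+1)k$ moves. Greedy selection gives $(k-1)/(2w+2)$ disjoint sensitive blocks, and Fact 1 applies. □

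### B. A Potential Whose Stationary Points Reveal the Sum

For each level $\ell<w$, introduce a *time* $t_\ell$ and two *positions* $x_\ell^0,x_\ell^1\in\mathbb R^{w-\ell}$. Superscripts are read modulo $2$. Assign the interval $[0,b]$ to each time and $[0,b-1]$ to each position coordinate. Let $X$ collect these coordinates.

Fix smooth $[0,1]$-valued functions as follows.

- $\chi$ equals $1$ on $[-\frac13,\frac13]$, is supported in $[-\frac23,\frac23]$, and satisfies $\sum_{j\in\mathbb Z}\chi(t-j)=1$.
- $\omega$ equals $1$ on $[\frac13,\frac23]$ and is supported in $[\frac14,\frac34]$.
- $\psi(x)=\exp(1-1/(1-16|x|^2))$ for $|x|<\frac14$, and $\psi=0$ otherwise.

Differentiation gives

$$-x\cdot\nabla\psi\ge\psi\log(1/\psi)\ge\psi(1-\psi),\qquad 1-\psi=O(|x|^2).\tag{1}$$

For an internal node $u$ at level $\ell$, define

$$\psi_{u,j}=\psi(x_\ell^j-p_{u,j}),\qquad \gamma_{u,j}=1-b^{-3}|x_\ell^j-p_{u,j}|^2,\qquad \nu_u=\sum_{j=0}^b\chi(t_\ell-j)\psi_{u,j},$$

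$$\Omega_u=\prod_{i<\ell}\omega(t_i-u_i),\qquad D_u=\chi(t_\ell-b)\psi_{u,b}.$$

For a leaf, set $D_u=1$. The potential is $\Phi=\sum_{\ell<w}\eta^\ell\sum_{|u|=\ell}\Omega_u\Phi_u$, where

$$\Phi_u=(2\nu_u-1)(t_\ell+5b)+\eta^2\Big[\chi(t_\ell)\gamma_{u,0}+\sum_{j<b}\omega(t_\ell-j)D_{uj}\big(\psi_{u,j}\gamma_{u,j+1}+\psi_{u,j+1}\gamma_{u,j}\big)\Big].$$

Time is pushed forward when the positions are correct and backward otherwise. Once child $uj$ is finished, either correct position pulls the other into place.

**Lemma 3.** *Subtract from $\Phi$ one penalty for each coordinate, whose derivative is zero on the coordinate's interval, nonnegative to its right and nonpositive to its left. Suppose all coordinates are within $1/10$ of their intervals, and all level-$\ell$ partial derivatives of the penalized function have size at most $b^{-20}\eta^\ell$. Then $|x_0^b-s_\emptyset|\le1/4$.*

*Proof.* We show by induction from the leaves that $\Omega_u=1$ implies $D_u\ge1/2$. The root then gives the lemma.

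Fix an internal $u$ at level $\ell$ with $\Omega_u=1$, and drop $u,\ell$ from the notation. All other nodes of this level have $\Omega=0$. Choose $j\in\{0,\dots,b-1\}$ with $[j,j+1]$ nearest to $t$. Only the indices $j,j+1$ contribute at this time.

Let $\mathcal D$ be the derivative that moves $x^j,x^{j+1}$ with velocities $p_j-x^j$ and $p_{j+1}-x^{j+1}$. These positions occur only in $\Phi_u$, in the parent's term containing $D_u$, and in the penalties. By (1), and because all $\gamma$'s lie in $[\frac12,1]$, every contribution to $\mathcal D$ is nonnegative. Their total is $O(b^{-19}\eta^\ell)$. Using (1) again, each of the following is $O(b^{-13})$:

$$\chi(t-i)\psi_i(1-\psi_i)\quad(i=j,j+1),\qquad \chi(t)(1-\psi_0),$$

$$\omega(t-j)D_{uj}\big[\psi_j(1-\psi_{j+1})+\psi_{j+1}(1-\psi_j)\big].$$

If $t$ is within $1/3$ of an integer $i$, then $\nu=\psi_i$ and $\partial_t\nu=0$. Otherwise $\omega(t-j)=1$, so $D_{uj}\ge1/2$ by induction. Then $\psi_j,\psi_{j+1}$ are both within $O(b^{-13})$ of $0$, or both within $O(b^{-13})$ of $1$. In every case, $\nu$ is within $o(1)$ of $0$ or $1$, and $\partial_t\nu=O(b^{-13})$.

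The parent, the descendants and the bracket in $\Phi_u$ contribute $O(b\eta^{\ell+1})=o(\eta^\ell)$ to $\partial_t\Phi$. Hence

$$\partial_t\Phi=\eta^\ell(2\nu-1+o(1)).$$

The penalty must cancel this. If $\nu=o(1)$, it can do so only when $t<0$. But there $\chi(t)=1$, so $\nu=\psi_0=1-o(1)$, a contradiction. Therefore $\nu=1-o(1)$ and $t>b$, which gives $D_u=1-o(1)$. □

### C. Splitting the Potential Between the Players

Neither player knows $\Phi$, so we add coordinates that report their shares.

**Registers.** Each level $\ell<w$ has two *readers*, serving its cells with even and odd $j$. Level $w$ has one reader. Each reader has $2(w+1)$ real *registers*, one for each digit and player, with interval $[-1,b^2]$. For a register $y$ and a cell $e$ of its reader, let $\alpha_e$ be the corresponding share.

The *core* of $e=(u,j,p)$ is the set of $X$ satisfying

$$t_i-u_i\in[\tfrac14,\tfrac34]\quad(i<\ell),\qquad |t_\ell-j|\le\tfrac34,\qquad |x_\ell^j-p|\le\tfrac14 .$$

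For a leaf cell only the first condition applies. The cores of one reader are disjoint.

We now rewrite $\Phi$. Expand $\psi_{u,j}=\sum_p\operatorname{flag}(u,j,p)\,\psi(x_\ell^j-p)$, also inside $D_u$. In $D_{uj}\psi_{u,j}\gamma_{u,j+1}$, compute the target from $s_{u,j+1}=s_{u,j}+s_{uj}$, using the contents of the two cells being read. In the mirrored term, use subtraction. Each summand now depends only on cells whose cores contain $X$.

A flag is a function of two shares, and a target coordinate is a function of four. Extend these functions smoothly to real arguments, constant within sup-distance $1/4$ of the integer points and with derivatives $O(b)$. Substituting the registers for the shares gives an input-independent function $\Psi$ with the following property.

**(P)** If the registers are within $1/4$ of the shares of every cell whose core contains $X$, then $\Psi=\Phi(X)$.

Call a sum of translates of a fixed smooth bump over a box of lattice points a *train*. After the substitution, the sums over $u$ and $p$ are trains. Expand each $\gamma$ by coordinates. The level-$\ell$ part of $\Psi$ is then $\eta^\ell$ times a sum of $O(1)$ terms. Each term is a product of trains and one further function of at most eleven coordinates: two times, one position coordinate and eight registers.

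Multiply that further function by cutoffs which equal $1$ within distance $1$ of the intervals and vanish beyond distance $2$. Its support has diameter $b^{O(1)}$, and its derivatives of order at most $14$ are $b^{O(1)}$. Property (P) still holds within distance $1$ of the intervals.

**Clocks.** Put $\ell'=\max(\ell-q,0)$. Give each level $\ell\le w$ a real *clock* $\tau_\ell$, with target

$$\bar\tau_\ell(X)=\sum_{i<\ell'}b^{\ell'-1-i}\operatorname{st}(t_i).$$

Here $\operatorname{st}$ is smooth, $\operatorname{st}(t)-t$ has period $1$, and $\operatorname{st}=j$ on $[j+\frac14,j+\frac34]$. On the core of $e$, the target equals $N_e=\sum_{i<\ell'}b^{\ell'-1-i}u_i$. The clocks spread the cells along a line, which will be essential in Lemma 5.

Let $\beta$ be a smooth $[0,1]$-valued function equal to $1$ on $[-\frac38,\frac38]$ and supported in $(-\frac12,\frac12)$. Set

$$\beta_e=\beta(\tau_\ell-N_e)\prod_{\ell'\le i<\ell}\beta(t_i-u_i-\tfrac12)\cdot\beta\big(\tfrac{t_\ell-j}2\big)\prod_i\beta\big((x_\ell^j-p)_i\big),$$

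omitting the factors after the dot for leaves. The $\beta_e$ of one reader have disjoint supports. The target of register $y$ is $\bar y=\sum_e\alpha_e\beta_e\in[0,b^2-1]$, which its owner knows.

**Scales.** We call the units used so far *grid units*. Put $\delta_\ell=b^{-1-\ell'}$. Define *physical coordinates* $Z$ by mapping each level-$\ell$ interval affinely onto $[-\delta_\ell,\delta_\ell]$, and by multiplying $\tau_\ell$ by $b^{-3}\delta_\ell$. There are at most $6(w+1)^2$ coordinates. Since $\frac32\ell'\le\ell\le\ell'+q$ and $\ell'\le2q$,

$$k^{-1/3}\delta_\ell\le\eta^\ell\le(b\delta_\ell)^{3/2},\qquad b\delta_\ell\ge k^{-2/3}.\tag{2}$$

In physical units, the $i$-th summand of a clock target has coefficient $b^{-5-i}$ and a periodic part of frequency $O(b^{2+i'})$, where $i'=\max(i-q,0)$. Its slope is therefore $O(b^{-3})$.

Fix an even $C^4$ function $\theta$ with $\theta=0$ on $[-1,1]$, $\theta(s)=s^2$ for $|s|\ge2$, and $\theta'(s)=\Omega((s-1)^4)$ on $[1,2]$. Let $\zeta(y)$ be a fixed smooth cutoff of $y/b^2$, equal to $1$ for $|y|\le2b^2$. With $\kappa=b^{-c_2}k^{-1/2}$ and $\ell(\cdot)$ denoting the level, define

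$$\Xi=\Psi-\sum_yb^{c_1}\eta^{\ell(y)}\zeta(y)(y-\bar y)^2,$$

$$h(Z)=\kappa\,\Xi-\sum_\ell b^{-6}\delta_\ell^2(\tau_\ell-\bar\tau_\ell)^2-\sum_{i\text{ not a clock}}\delta_{\ell(i)}^2\,\theta(Z_i/\delta_{\ell(i)}).$$

Let $h_B$ consist of Bob's register terms and let $h_A=h-h_B$. Each player knows their own part.

Every term of $\Xi$ involving a level-$\ell$ coordinate has weight at most $b^{O(1)}\eta^\ell$. Thus, by (2), for such a coordinate and large $c_2$,

$$|\kappa\,\partial_{Z_i}\Xi|\le\kappa b^{O(1)}\eta^\ell/\delta_\ell\le b^{O(1)-c_2}\delta_\ell\le b^{-20}\delta_\ell.\tag{3}$$

Together with the slope bound for the clock targets, this also gives

$$\nabla h(Z)=-2Z+o(1)\quad\text{uniformly for }|Z|\le1.\tag{4}$$

**Lemma 4.** *Let $\varepsilon_0=b^{-c_3}k^{-5/6}$. If the table is valid and $|\nabla h(Z)|\le\varepsilon_0$, then $|x_0^b-s_\emptyset|\le1/4$.*

*Proof.* By (2), for large $c_3$,

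$$\varepsilon_0\le b^{-20}\delta_\ell,\qquad \varepsilon_0\delta_\ell/\kappa\le b^{-30}\eta^\ell.\tag{5}$$

The derivative in a clock and (3) give $|\tau_\ell-\bar\tau_\ell|=O(b^{-17})$. For any other level-$\ell$ coordinate, all terms except its $\theta$-penalty then contribute $O(b^{-20}\delta_\ell)$ to the physical derivative. At grid distance at least $1/10$ from its interval, the penalty contributes $\Omega(b^{-8}\delta_\ell)$. So every such coordinate is within $1/10$ of its interval, and all cutoffs equal $1$.

Now differentiate in a register $y$. The derivative of its $\theta$-penalty is zero or has the sign of $y-\bar y$. Hence (5) gives

$$2b^{c_1}\eta^\ell|y-\bar y|\le|\partial_y\Psi|+\eta^\ell .$$

Since $\Psi$ does not depend on $c_1$, a large $c_1$ gives $|y-\bar y|\le1/10$.

Finally, move one coordinate of $X$ at unit physical speed. Move the clocks and registers with it, keeping every $\tau_\ell-\bar\tau_\ell$ and $y-\bar y$ fixed. The total physical speed is $O(b^3)$, because a level-$\ell$ register target has physical range $O(\delta_\ell)$ and varies on scales $\Omega(b^{-3}\delta_\ell)$.

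Along this motion, the clock and register penalties are constant. Whenever $X$ lies in the core of $e$, we have $\beta_e=1$ and $\bar y=\alpha_e$, so (P) gives $\Psi=\Phi(X)$. Thus $h/\kappa$ agrees, up to a constant, with a penalized potential as in Lemma 3. By (5), its level-$\ell$ derivatives in grid units are $O(b^{-27}\eta^\ell)$. Lemma 3 applies. □

### D. Representing the Two Parts by Clients

For $H$ on $\mathbb R^{d-1}$, let $\|H\|_{\rm R}$ be the infimum of $\int\|G_\iota\|_{C^2(\mathbb R)}\,d\mu(\iota)$ over representations

$$H(z)=\int G_\iota(\xi_\iota\cdot z)\,d\mu(\iota),\qquad|\xi_\iota|=1,\quad\mu\ge0.$$

This norm bounds the derivatives of $H$ up to order two. A change of variables with linear part of norm $L$ increases it by a factor $O(1+L^2)$.

Using public coins, the players replace each pair of bit shares $(\alpha,\alpha')$ by $(\alpha+\upsilon,\alpha'-\upsilon)$, with independent uniform $\upsilon\in\mathbb Z_4$. The table is unchanged, and each player's shares become independent and uniform. Regard $h_A,h_B$ as functions on $\mathbb R^{d-1}$ that ignore the extra coordinates.

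**Lemma 5.** *For every fixed $\varphi\in C_c^\infty(\mathbb R^{d-1})$, we have $\mathbb E\|\varphi h_A\|_{\rm R}+\mathbb E\|\varphi h_B\|_{\rm R}=O(1)$.*

*Proof.* For the deterministic terms, use the Fourier norm $\int(1+|\xi|)^2\,d|\hat H|(\xi)$. It is submultiplicative and dominates $\|H\|_{\rm R}$.

Each $\theta$-penalty is $Z_i^2$ plus $\delta_\ell^2$ times a fixed compactly supported $C^4$ function of $Z_i/\delta_\ell$. Each physical clock target is an affine function with bounded coefficients, plus periodic terms of norm $O(b^{-1-i+2i'})$. These norms are $O(1/b)$, because $2i'\le i$ for $i\le2q$. So the $\theta$-penalties and clock penalties, multiplied by $\varphi$, have norm $O(1)$.

The Fourier transform of a train is a fixed Schwartz function times a product of Dirichlet kernels. Its norm in grid units is therefore polylogarithmic in $b$. Each eleven-variable factor in $\Psi$ has norm $b^{O(1)}$, by fourteen integrations by parts.

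The expectation of a register term has the same structure, since

$$(y-\bar y)^2=y^2+\sum_e(\alpha_e^2\beta_e^2-2y\alpha_e\beta_e),$$

and $\sum_e\beta_e$ and $\sum_e\beta_e^2$ are trains. In physical units, all these level-$\ell$ terms of $h$ have norm at most $\kappa b^{O(1)}\eta^\ell\delta_\ell^{-2}\le b^{O(1)-c_2}$.

It remains to bound the centered part of a level-$\ell$ register term. After multiplication by $\varphi$, it equals $-\kappa b^{c_1+4}\eta^\ell\sum_e\phi_e$, where

$$\phi_e=b^{-4}\varphi\,\zeta(y)\big[(\alpha_e^2-\mathbb E\alpha_e^2)\beta_e^2-2y(\alpha_e-\mathbb E\alpha_e)\beta_e\big].$$

Use the following coordinates: first $\tau_\ell$, then the other arguments of $\beta_e$ in grid units, then $y/b^2$, and then the remaining physical coordinates.

The $\phi_e$ are independent and centered, and their derivatives of each fixed order are $O(1)$. Each is supported in a ball of radius $O(1)$, whose center has first coordinate $N_e$ and other coordinates $O(b)$. At most $(b+1)kb^{-\ell'}=O(b^2k\delta_\ell)$ cells share a value of $N_e$.

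Apply Fact 4. If the dimension is even, first multiply by a bump in one extra variable, and set that variable to zero afterwards. We obtain

$$\sum_e\phi_e(z)=\int G_\xi(\xi\cdot z)\,d\xi,\qquad G_\xi=\sum_eG_{\xi,e}.$$

Each $G_{\xi,e}$ is centered, has bounded derivatives, and is supported on the projection of its ball. At a given argument, the terms that can be nonzero have $N_e$ in an interval of length $O(b/|\xi_1|)$. There are $O(b^3k\delta_\ell/|\xi_1|)$ such terms.

Apply Hoeffding's inequality on a grid of mesh $1/(bk)$ covering the support of $G_\xi$, which lies in an interval of length $O(k)$. Between grid points, $G_\xi$ and its first two derivatives vary by $O(1)$. Hence

$$\mathbb E\|G_\xi\|_{C^2}\le b^{O(1)}\sqrt{k\delta_\ell/|\xi_1|}.$$

The function $|\xi_1|^{-1/2}$ is integrable on the sphere. Returning to physical coordinates, the expected norm is at most

$$\kappa b^{O(1)}\eta^\ell\delta_\ell^{-2}\sqrt{k\delta_\ell}=b^{O(1)-c_2}\eta^\ell\delta_\ell^{-3/2}.$$

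By (2), this is $O(1)$ for large $c_2$. □

Call a function on the unit sphere of $\mathbb R^d$ *$\Lambda$-realizable* if it equals a constant plus $\int|a\cdot v|\,d\mu(a)$, for a positive measure $\mu$ on unit vectors with mass at most $\Lambda$. Such a function is $\Lambda$-Lipschitz. Adding a constant to the density in Fact 3 shows that every smooth even function is realizable. We use the projective chart $z=(v_1,\dots,v_{d-1})/v_0$.

**Lemma 6.** *If $\|H\|_{\rm R}<\lambda$, some $O(\lambda)$-realizable function equals $|v_0|H(z)$ on $|z|\le1/2$.*

*Proof.* For $|s|\le1$, the function $G(s)$ differs from $\frac12\int_{-1}^1|s-t|G''(t)\,dt$ by an affine function. Adding $\|G\|_{C^2}$ to the density makes it nonnegative and changes the integral by a quadratic. Consequently, on $|z|\le1$,

$$H(z)=\int|\xi\cdot z-t|\,d\mu'(\xi,t)+Q(z).$$

Here $\mu'\ge0$ has mass $O(\lambda)$, and $Q$ is a quadratic polynomial with coefficients $O(\lambda)$.

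Since $|v_0|\,|\xi\cdot z-t|=|(-t,\xi)\cdot v|$, the integral times $|v_0|$ is $O(\lambda)$-realizable. Multiply $|v_0|Q(z)$ by a fixed cutoff supported in $|z|<1$ and equal to $1$ on $|z|\le1/2$. The result lies in a fixed finite-dimensional space of smooth even functions, so it is also $O(\lambda)$-realizable. □

### E. Final Bound

A function on the sphere has several critical points, and we must make all of them hard to find.

**A fixed background.** Take a Morse function on real projective space of dimension $d-1$. By the disc theorem [20, Chapter 8], we may compose it with a diffeomorphism so that all its critical points $c$ lie in $|z|<1/4$, and so that near each one it equals a constant plus $\sum_i\pm(z_i-c_i)^2$.

Using fixed cutoffs, replace each square by $\vartheta(z_i-c_i)$. Here $\vartheta(s)=\varrho^2\vartheta_1(s/\varrho)$ is smooth, vanishes for $|s|\le\varrho$, equals $s^2$ for $|s|\ge2\varrho$, and satisfies $s\vartheta'(s)\ge0$. The change is $O(\varrho)$ in $C^1$.

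For a small fixed $\varrho$, this gives a smooth even function $M$ on the sphere whose gradient is bounded away from zero outside the cubes $c+(-2\varrho,2\varrho)^{d-1}$.

**The instance.** At each $c$, at least half of the coordinates carry a common sign $-\sigma_c$. Use some of these coordinates of $z-c$ as the arguments $Z$ of $h$. Choose fixed cutoffs $\varphi_c$ with disjoint supports in $|z|<1/2$, each equal to $1$ near its closed cube. Define

$$H_A=b^{-1}\sqrt{1+|z|^2}\,\sum_c\sigma_c\varphi_c\,h_A(Z),$$

and define $H_B$ likewise. By Lemma 5 and Markov's inequality, both have norm less than $b^{-1/2}$ with probability $1-o(1)$. A player whose bound fails uses arbitrary data.

Otherwise, Lemma 6 gives $o(1)$-realizable functions $P_A,P_B$. Their sum with the background, $\tilde F=M+P_A+P_B$, equals $M+b^{-1}\sigma_ch$ near each closed cube.

Both $M+P_A$ and $P_B$ are $\Lambda$-realizable for a fixed $\Lambda$. Each player divides their measure by $\Lambda$ and places the remaining probability at $a=0$. By symmetrization and contraction, $m/2$ independent samples approximate the mean of $|a\cdot v|$ uniformly in $v$, with expected error $O(m^{-1/2})$. Each player fixes such a sample and creates clients with $A_i=aa^\top$.

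These inputs are admissible because $\rho\ge1$; a client may simply hold $n$ copies of one vector. By Lemma 1,

$$F=\text{const}+\tilde F/(2\Lambda)+O(m^{-1/2})\quad\text{uniformly}.\tag{6}$$

**The reduction.** Let $b$ be the least power of two with $c_0k>2B$, so that $k=O(B)$. Put $\varepsilon=\varepsilon_0/b^2$. Since $w$ is within absolute constant factors of $\sqrt d$, for large $B$ and $d\ge d_0$,

$$\varepsilon^2=k^{-5/3-(2c_3+4)/w}\ge B^{-5/3-C/\sqrt d}\ge B^{-2}\ge m^{-1/2}.$$

Suppose a protocol of cost $B$ attains $\Gamma\le\varepsilon^2$ with probability at least $4/5$ on every input. Alice and Bob simulate it with $2B$ bits by exchanging their partial sums in each round. Both learn its output $v$.

When the protocol succeeds, every unit vector $v'$ with $|v'-v|\le\varepsilon$ satisfies $F(v')\ge J(v',\{U_i\})\ge F(v)-O(\varepsilon^2)$. By (6),

$$\tilde F(v')\ge\tilde F(v)-O(\varepsilon^2).\tag{7}$$

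Outside the cubes, (7) is impossible: $M$ has a descent direction of constant slope, while $P_A+P_B$ is $o(1)$-Lipschitz. So $v$ lies in a cube. Near that cube $\tilde F$ has bounded Hessian, so (7) gives $|\nabla\tilde F(v)|=O(\varepsilon)$. By (4),

$$\sigma_c\,\partial_{Z_i}\tilde F=-\vartheta'(Z_i)+b^{-1}(-2Z_i+o(1)).$$

This forces every $|Z_i|\le\varrho$. Hence the $\vartheta'$ terms vanish, and $|\nabla h(Z)|=O(b\varepsilon)\le\varepsilon_0$.

By Lemma 4, rounding $x_0^b$ gives $s_\emptyset$. The players therefore compute the root sum with $2B<c_0k$ bits and error at most $1/5+o(1)$. This contradicts Lemma 2 and proves Theorem 1. □

## V. Proofs of the Upper Bounds

### A. Proof of Theorem 2

Clients first round $A_i$ to accuracy $\varepsilon^2$. This changes $\Gamma$ by $O(\varepsilon^2)$, because $\operatorname{grad}_VJ$ does not involve $A_i$. Averages are transmitted to accuracy $\varepsilon^3$, which is negligible against every margin below.

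For $X$ within distance $1/2$ of the manifold, let $\operatorname{pol}X=X(X^\top X)^{-1/2}$ and $F_i(X)=F_i(\operatorname{pol}X)$. Fix a semialgebraic rule selecting an optimal $U$ from $(A_i,\operatorname{pol}X)$. Let $g_i(X)$ be the gradient of $J_i(\operatorname{pol}X,U)$ with this $U$ held fixed. Let $g$ and $\hat g$ be the full and sample averages. On the manifold, $g=\operatorname{grad}_VJ$. Locally, for a constant $L$,

$$F_i(Y)\ge F_i(X)+\langle g_i(X),Y-X\rangle-L|Y-X|^2.\tag{8}$$

**Sampling.** Apply Fact 2 to the rescaled values $F_i$, with $\nu=1/2$. Apply it also to the rescaled positive and negative parts of the entries of $g_i(X)-g_i(V)$, with $\nu=\delta$ and $\alpha$ a small multiple of $\varepsilon/\delta$. For any fixed $c>0$, the stated sample size gives, with probability at least $0.9$ and for all $X,V$,

$$|\hat F(X)-F(X)|=O(\varepsilon^{3/5}),\tag{9}$$

$$|g(X)-g(V)-\hat g(X)+\hat g(V)|\le\frac{c\varepsilon}\delta\Big(\delta+\frac1m\sum_i|g_i(X)-g_i(V)|\Big).\tag{10}$$

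**Progress.** Step 3 gains $\delta^2\ge\varepsilon\delta$ when it applies. Suppose it does not. By (8),

$$q_i(X)=F_i(X)-F_i(V)-\langle g_i(V),X-V\rangle+L|X-V|^2$$

is convex and nonnegative near $V$. Put $Q_i=\sum_{j,\pm}q_i(V\pm RE_j)$. The linear terms cancel, so the failure of step 3 gives $\frac1m\sum_iQ_i=O(\delta^2)$.

The convex hull of the test points contains the ball of radius $2\delta$ about $V$. Thus $0\le q_i\le Q_i$ on that ball, and the subgradients of $q_i$ on the ball of radius $\delta$ have norm at most $Q_i/\delta$. Consequently,

$$\frac1m\sum_i|g_i(X)-g_i(V)|=O(\delta)\qquad(|X-V|\le\delta).$$

For small $c$, (10) shows that the corrected subgradient $\hat g(X)+g(V)-\hat g(V)$ is within $\varepsilon/4$ of $g(X)$ throughout this ball.

Let $V'$ be the maximizer in step 4. Integrating along the segment from $V$ to $V'$ gives $F(V')-F(V)\ge\frac\varepsilon4|V'-V|$. If $|V'-V|=\delta$, the gain is at least $\varepsilon\delta/4$.

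Otherwise, optimality of $V'$ and (8) bound the tangent part of the corrected subgradient at $V'$ by $\varepsilon/2$. Since $g(V')$ is tangent, $|g(V')|\le3\varepsilon/4$, and the protocol stops at its next check.

**Cost.** By (9), the initial gap $\max F-F(V)$ is $O(\varepsilon^{3/5})$. The number of iterations is therefore $O(\varepsilon^{3/5}/(\varepsilon\delta))=O(\varepsilon^{-6/5})$, and we halt at this bound in any case. Each iteration and each sampled client costs $O(\log(m/\varepsilon))$ bits. □

### B. Proof of Theorem 3

For a rank-$r$ projection $P$, the top $r$ eigenvalues of $A_i+P$ lie in $[1,1+\rho]$ and the others lie in $[0,\rho]$. By Lemma 1,

$$F_i=\frac1{2\pi\mathrm i}\oint z\operatorname{tr}(zI-A_i-P)^{-1}\,dz$$

on a fixed contour that encloses the first interval and stays at distance at least $(1-\rho)/2$ from both. This expression is holomorphic and uniformly bounded for complex matrices within $(1-\rho)/4$ of such a projection.

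By Cauchy's estimates, Taylor polynomials of degree $O(\log(1/\varepsilon))$ at the points of a fixed finite net approximate $F_i$ within $\varepsilon^2$ on the whole manifold. They have polylogarithmically many coefficients, and aggregating each to sufficient precision costs $O(\log(m/\varepsilon))$ bits.

The server maximizes the aggregated approximation, and the clients choose optimal local PCs. Then $\max F-J=O(\varepsilon^2)$. Since $J(\cdot,\{U_i\})$ is smooth and bounded above by $\max F$, its squared gradient is $O(\varepsilon^2)$ as well. □

## VI. Conclusion

For worst-case data with $\rho\ge1$, the best exponent for $\Gamma$ that aggregation protocols can achieve across all fixed dimensions is $5/3$. For $\rho<1$, convergence is faster than every polynomial. The exact exponent in each individual dimension remains open, as does the rate for data drawn from the prior of [1]. Protocol 1 reveals the sampled covariances, and we do not know whether its rate survives a formal privacy constraint.
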